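# A Dichotomy for the Convex MAP Relaxation of Collective Graphical Models with Laplace Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate MAP inference in a collective graphical model (CGM) is a convex problem on a tree, and message passing was introduced to solve it faster than a generic solver can. We determine when such an advantage is possible at high accuracy. Fix a tree, a set of observed node and edge tables, and a scale of Laplace noise. Let m be the number of nonzero potential entries, let all numbers be polynomially bounded, and ask for the optimal tables to within one individual. If some path in the tree touches every observed table, the problem can be solved in time $m^{1+o(1)}$. In every other case it is equivalent, under nearly linear time reductions, to solving general sparse linear programs to inverse-polynomial accuracy. The smallest such case is a four-node star with three observed leaves. On that star, inference remains as hard as solving general polynomially conditioned linear systems even when the data are drawn from the model itself.

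## 1. Introduction

Průša and Werner (2015) showed that the standard LP relaxation of MAP inference in a graphical model is as hard as an arbitrary linear program. Their theorem limits what special-purpose solvers can achieve on graphs with cycles. It says nothing about trees, where one pass of belief propagation (BP) is exact.

In this paper we show that the same limit appears on trees once the evidence concerns a population. Collective graphical models (CGMs) describe the contingency tables of independent individuals, observed with noise (Sheldon & Dietterich, 2011). Exact MAP inference is NP-hard, which led Sheldon et al. (2013) to a convex relaxation. Sun, Sheldon, and Kumar (2015) developed non-linear belief propagation (NLBP) for this relaxation. They found it much faster than a generic interior-point solver, and applied it to counts released with Laplace noise. Their algorithm is stated for all trees, while both of their experiments use chains.

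We prove that this distinction matters. Our results concern fixed trees, Laplace noise of fixed scale, polynomially bounded numbers, and accuracy of one individual. If the observed tables lie along a path, the relaxation reduces to logarithmically many network flow problems and can be solved in almost-linear time. Otherwise its optimal running-time exponent *equals* that of sparse linear programming at inverse-polynomial accuracy. In that case, an improvement of NLBP needing only $m^{o(1)}$ passes of cost $m^{1+o(1)}$ would solve all such programs in almost-linear time. For the four-node star we also prove hardness on data generated by the model. These lower bounds are reductions, not unconditional bounds on time.

Earlier guarantees for message passing on this and related problems are polynomial in the inverse accuracy (Vilnis et al., 2015; McKenna et al., 2019; Fan et al., 2022). Almost-linear time at high accuracy is known for entropic optimal transport, which is the case of one edge with exact node counts (Chen et al., 2022). On longer chains the Bethe entropy is not a separable convex function of the flow, so that result does not apply directly.

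On the hardness side, Lin et al. (2020) showed that the barycenter program for three or more measures is not a minimum-cost flow problem. Kyng and Zhang (2017) and Ding et al. (2022) proved completeness results of our kind for structured linear systems and two-commodity flow. The closest construction is that of De Loera and Onn (2006), who represent any rational polytope by three-way tables with exact margins. We use their copying gadget. In a CGM, however, a margin is enforced only by a penalty of constant slope that competes with entropy, and with random data the margins cannot be chosen at all.

## 2. Collective Graphical Models

Let $G=(V,E)$ be a tree, and let each of $M$ individuals be drawn independently from
$$\pi(\mathbf x)\propto\prod_{(i,j)\in E}\phi_{ij}(x_i,x_j).$$
The population has a contingency table on every node and every edge. An *observation pattern* is a set $O\subseteq V\cup E$. For each $o\in O$ we see a table $\mathbf y_o$, obtained by adding independent Laplace noise of scale $b$ to each true count.

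We say that $O$ *lies along a path* if some path in $G$ contains every observed node and at least one endpoint of every observed edge. When all nodes are observed, this means that $G$ is a chain. When exactly the edges are observed, it means that $G$ is a caterpillar.

**Example.** Suppose that a person's location follows a Markov chain with at least three steps, and that a travel mode is attached to each location variable as a leaf. Counts of transitions and of (location, mode) pairs lie along a path. Counts of the modes alone do not.

### 2.1. Approximate MAP Inference

Let $\mathbb L_M$ be the set of nonnegative, locally consistent real tables with total $M$. For $\mathbf z\in\mathbb L_M$, let $Q_{\mathbf z}$ be the tree-structured distribution with marginals $\mathbf z/M$. The Bethe entropy is exact on a tree. Up to a constant, the objective of Sun et al. (2015, Eq. 5) is therefore
$$F(\mathbf z)=M\,\mathrm{KL}(Q_{\mathbf z}\|\pi)+\frac1b\sum_{o\in O}\|\mathbf z_o-\mathbf y_o\|_1 .\tag{1}$$

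Let $\mathbf z^*$ be the minimizer and $Q^*=Q_{\mathbf z^*}$. Since $Q_{\mathbf z}$ has maximum entropy given its edge marginals, $Q^*$ also minimizes (1) over all distributions. It has the same support as $\pi$, because entropy has infinite slope at zero. First-order optimality and Pinsker's inequality give
$$F(\mathbf z)-F(\mathbf z^*)\ge M\,\mathrm{KL}(Q_{\mathbf z}\|Q^*)\ge\tfrac M2\|Q_{\mathbf z}-Q^*\|_1^2.\tag{2}$$

For fixed $G$, $O$ and rational $b>0$, we study the following problem.

**MAP.** The input consists of $M$, the observations, and a list of the $m$ nonzero potential entries. All are integers of magnitude $m^{O(1)}$. Output each table of $\mathbf z^*$ with $\ell_1$ error at most 1.

Observations of cells with zero potential add only a constant to (1) and are omitted. Multiplying $M$ and $\mathbf y$ by a common factor multiplies $\mathbf z^*$ by that factor, so the definition also covers fixed-point data and any inverse-polynomial error. One pass of BP takes $O(m)$ arithmetic operations.

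### 2.2. The Dichotomy

We compare MAP with two generic problems.

**LP.** The input is an integer matrix $A$ with $N$ nonzero entries and no zero row or column, an integer vector $h$, and a tolerance $\xi$. The entries and $1/\xi$ have magnitude $N^{O(1)}$. It is promised that $Ax=h$ has a solution in $[0,1]^d$. Output $x\in[0,1]^d$ with $\|Ax-h\|_\infty\le\xi$.

**LIN.** The input and promise are the same, but the output may be any $x\in\mathbb R^d$ with $\|Ax-h\|_\infty\le\xi$.

Through slack variables, rescaling and bisection, LP captures linear programming with polynomially bounded data and variables. LIN includes all polynomially conditioned systems with such data.

A problem *has exponent* $\gamma$ if, for each fixed polynomial bound on its numbers, a randomized algorithm solves it in time $m^{\gamma+o(1)}$ (respectively $N^{\gamma+o(1)}$) with probability at least $2/3$.

**Theorem 1.** *Fix a tree $G$, a pattern $O$, and a noise scale $b$.*

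*(a) If $O$ lies along a path, then MAP has exponent 1.*

*(b) Otherwise, for every $\gamma\ge1$, MAP has exponent $\gamma$ if and only if LP has exponent $\gamma$. The hardness holds with 0/1 potentials.*

Section 3 proves (a), and Section 4 proves (b).

## 3. Flow Algorithm

### 3.1. The Trellis

Suppose $O$ lies along a path. Keep the nodes of the path and the endpoints of the observed edges. They form a subtree. Sum out all other variables by BP. By the chain rule, $Q^*$ and $\pi$ give those variables the same conditional distribution. Their tables can thus be recovered afterwards in $O(m)$ operations, with no increase in $\ell_1$ error.

Now walk along the path and build a layered directed graph whose vertices record the state of the current path node. The layers of arcs are as follows.

- The first layer joins a source to each state of the first node.
- Each path node contributes a layer with one arc $x\to x$ for each state $x$.
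- Each observed edge leaving the path contributes a layer with one parallel arc $x\to x$ for each nonzero cell $(x,x')$.
- Each path edge contributes a layer with one arc $x\to x'$ for each nonzero cell $(x,x')$.

Merge the last level into a sink, and delete arcs that lie on no source–sink path. This *trellis* has $O(m)$ arcs in $T\le2|V|$ layers. Its paths are the configurations of the kept variables, and $\pi$ is proportional to a product of positive arc weights $\phi_a$.

Normalized tables correspond to unit flows $f$. Write $f_v$ for the flow leaving a non-sink vertex $v$, and $a^-$ for the tail of arc $a$. Each observed cell is an arc, so $F/M$ is, up to a constant,
$$\bar F(f)=\sum_a f_a\ln\frac{f_a}{\phi_a}-\sum_v f_v\ln f_v+\frac1b\sum_{a\text{ observed}}\Big|f_a-\frac{y_a}M\Big| .$$

### 3.2. Iterated Entropic Flows

The vertex terms are concave. For a positive vector $g$ on the vertices, they cancel in
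$$U_g(f):=\bar F(f)+\sum_v f_v\ln\frac{f_v}{g_v}=\sum_a f_a\ln\frac{f_a}{\phi_a\,g_{a^-}}+\frac1b\sum_{a\text{ observed}}\Big|f_a-\frac{y_a}M\Big| .\tag{3}$$

We minimize (3) using the following result of Chen et al. (2022, Section 10 of the full version). Consider a directed graph with $m$ arcs and polynomially bounded demands, costs $c_a$ and weights $w_a\ge0$. With high probability, in time $m^{1+o(1)}$, one can find a nonnegative flow that meets the demands and minimizes $\sum_a(c_af_a+w_af_a\ln f_a)$ to any inverse-polynomial additive error.

To put (3) in this form, take each observed arc $a$ with head $v$ and redirect it to a new vertex $v_a$. Give $v_a$ a demand of $y_a/M$ and give $v$ an equal extra supply. Join $v_a$ and $v$ by two opposite arcs of cost $1/b$ and weight zero. Their net flow must be $f_a-y_a/M$, which produces the absolute value.

> **Algorithm 1: Iterated Entropic Flows**
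>
> **Input:** trellis, tolerance $\nu$, iteration count $K$.
> **Init:** $g$ is the uniform distribution on each level.
> **for** $k=1,\dots,K$ **do**
> 1. Find a unit flow $\tilde f$ with $U_g(\tilde f)\le\min U_g+\nu^2/2$.
> 2. Set $g_v$ to $\tilde f_v+\nu$, rounded up to a multiple of $\nu$.
>
> **Return** $M\tilde f$.

Linearizing the node entropies is the concave-convex procedure of Yuille (2002). Nguyen et al. (2016) applied it to CGMs, and Akagi et al. (2021) combined it with minimum-cost flows for the integer problem on chains. What we need is a global rate that does not deteriorate with the potentials or the data. The proof uses relative strong convexity in the sense of Lu et al. (2018).

**Theorem 2.** *With suitable $\nu=(mM)^{-O(1)}$ and $K=O(T\log(mM))$, Algorithm 1 returns each layer of the optimal flow, scaled by $M$, with $\ell_1$ error at most 1.*

*Proof.* Let $f^*$ minimize $\bar F$. Let $f^k$ be the exact minimizer of $U_g$ in iteration $k$. It is positive on every arc. Since $U_g-\sum_a f_a\ln f_a$ is convex, first-order optimality gives, for every unit flow $f$,
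$$U_g(f)\ge U_g(f^k)+\sum_a f_a\ln\frac{f_a}{f^k_a}.\tag{4}$$
The last sum is a sum of KL divergences, one for each layer. Taking $f=\tilde f$ shows that each layer of $\tilde f$ is within $\nu$ of $f^k$ in $\ell_1$. The next vector $g$ therefore satisfies
$$f^k_v\le g_v\le f^k_v+3\nu.\tag{5}$$

Put $d_k=\sum_v f^*_v\ln(f^*_v/f^k_v)\ge0$, where $f^0_v$ denotes the initial $g_v$. Then $d_0=O(T\log m)$. We apply (4) with $f=f^*$ and bound its three terms.

First, the lower bound in (5), from the previous iteration, gives $U_g(f^*)\le\bar F(f^*)+d_{k-1}$.

Second, the upper bound in (5) and the inequality $u\ln(u/g)\ge u-g$ give $U_g(f^k)\ge\bar F(f^k)-O(m\nu)$. Here we use that every unit flow sums to one on each level.

Third, let $Q^k$ be the Markov distribution on paths defined by $f^k$. The chain rule gives
$$\sum_a f^*_a\ln\frac{f^*_a}{f^k_a}=d_k+\mathrm{KL}(Q^*\|Q^k)\ge\Big(1+\frac1T\Big)d_k .$$
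The inequality holds because $d_k$ is a sum of $T$ divergences between marginals, each at most $\mathrm{KL}(Q^*\|Q^k)$.

Together these yield
$$\bar F(f^k)-\bar F(f^*)+\Big(1+\frac1T\Big)d_k\le d_{k-1}+O(m\nu).$$
Hence $d_k\le(1+1/T)^{-k}d_0+O(Tm\nu)$, and the stated choices make $\bar F(f^K)-\bar F(f^*)\le1/(8M^2)$. By (2), each layer of $Mf^K$ is within $1/2$ of optimal. Replacing $f^K$ by $\tilde f$ adds at most $M\nu\le1/2$. □

This proves Theorem 1(a). The proof does not need $T$ to be constant, so a chain of any length $T$, with any observation pattern, can be solved in time $T\,m^{1+o(1)}$.

## 4. Equivalence with Linear Programming

### 4.1. Three Branches and Three Partitions

**Lemma 3.** *If $O$ does not lie along a path, there is a node $c$ such that three components of $G-c$ each contain an observed node or an entire observed edge.*

*Proof.* Take a minimal subtree that meets every member of $O$. It is not a path, so it has a node $c$ of degree at least three. Each branch at $c$ contains a leaf of the subtree. By minimality, some member of $O$ meets the subtree only in that leaf. This member avoids $c$, so it lies in the leaf's component of $G-c$. □

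Each of these branches can report block sums of the table at $c$. We next encode a linear program by three families of block sums, following the gadget of De Loera and Onn (2006). Write $w(\beta)=\sum_{s\in\beta}w(s)$, and choose $k=O(\log N)$ with $2^k>\max|A_{rj}|$.

**Lemma 4.** *From an instance of LP one can construct, in nearly linear time,*

- *a set $S$ of even size $L=O(N\log N)$, with designated elements $s_1,\dots,s_d$;*
- *two partitions $\mathcal B_1,\mathcal B_2$ of $S$, and a family $\mathcal B_3$ of disjoint blocks in $S$;*
- *a target $t_\beta\in2^{-k}\mathbb Z$ for every block $\beta$.*

*With $\Lambda=2^{k+1}L^4$, they have the following properties.*

*(i) Some $w\in[0,1]^S$ has $w(S)=L/2$ and $w(\beta)=t_\beta$ for every block.*

*(ii) Suppose $w\in\mathbb R^S$ has $w(S)\le L/2+\nu$ and $w(\beta)\ge t_\beta-\nu$ for every block. Then $x_j=w(s_j)$ satisfies $\|Ax-h\|_\infty\le\Lambda\nu$.*

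*(iii) If also $w(s)\ge-\nu$ for every $s$ not covered by $\mathcal B_3$, then every $x_j$ is within $\Lambda\nu$ of $[0,1]$.*

*Proof.* Introduce variables $u_{j,i}$ for $0\le i\le k$, with intended values $2^{-i}x_j$. A *literal* is a variable $u$ or its complement $\bar u=1-u$. Impose the halving equations
$$u_{j,i+1}+u_{j,i+1}+\bar u_{j,i}=1.$$
Divide each row of $Ax=h$ by $2^k$ and expand its coefficients in binary, so that its left side is a signed sum of the $u_{j,i}$. Replace each $-u$ by $\bar u-1$. Every equation now says that a list of literals has a given sum. For each equation, with $p$ literals and sum $t$, add the equivalent equation saying that the complementary literals sum to $p-t$. The total length is $O(Nk)$.

If a variable $u$ occurs $p$ times, so does $\bar u$. Create a cycle of $2(p+1)$ elements, labelled alternately as copies of $u$ and $\bar u$. The set $S$ is the union of these cycles. The partitions $\mathcal B_1$ and $\mathcal B_2$ are their two perfect matchings, with every target equal to 1. Each equation gives a block of $\mathcal B_3$, formed from unused copies of its literals, with its right side as target. One copy of every literal remains uncovered. Let $s_j$ be the first copy of $u_{j,0}$. The intended values prove (i).

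For (ii), each matching has $L/2$ pairs. Every pair has sum at least $1-\nu$, and their total is at most $L/2+\nu$. So every pair has sum within $L\nu/2$ of 1. Give each variable the value of its first copy. Going around its cycle, every copy is within $L^2\nu/2$ of its literal.

Each equation and its complement therefore hold as lower bounds up to $\nu+L^3\nu/2\le L^3\nu$. Thus each equation holds to within $L^3\nu$. By induction on $i$, the halving equations give $|u_{j,i}-2^{-i}x_j|\le L^3\nu$. A row has at most $L$ literals, so its error in $Ax=h$ is at most $2^k(L+1)L^3\nu\le\Lambda\nu$.

For (iii), apply the bound on copies to the uncovered copies of $u_{j,0}$ and $\bar u_{j,0}$. □

### 4.2. From Linear Programs to Inference

We place the signal $w$ on top of a large uniform population. The entropy cost of the signal is then of second order, whereas the Laplace penalty is of first order. The constraint $\mathbf z\ge0$ becomes inactive, so the inequalities of the program must come from the penalty as well.

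*Proof of hardness in Theorem 1(b).* Complete $\mathcal B_3$ to a partition by adding singletons with target 0. Let $c$ be the node of Lemma 3, and let $X_c$ be uniform on $S$. Every variable in the $i$th of the three components equals the block of $\mathcal B_i$ that contains $X_c$. All other variables equal $X_c$. This model has 0/1 potentials and $m=O(L)$.

Every table is now a vector of block sums of $\mathbf z_c$. Inside the $i$th component the blocks are those of $\mathcal B_i$. Elsewhere they are singletons, to which we assign target 0. Let $D$ be a multiple of $2^k$, to be chosen, and set
$$C=LD^2,\qquad M=CL+DL/2,\qquad y_o(\beta)=C|\beta|+Dt_\beta\quad(o\in O).$$

Write $z_c(s)=C+Dw(s)$, so that $w(S)=L/2$. The identity $|u|=u+2(-u)_+$ gives
$$\|\mathbf z_o-\mathbf y_o\|_1=D\Big(\frac L2-\sum_\beta t_\beta\Big)+2D\sum_\beta\big(t_\beta-w(\beta)\big)_+ ,$$
where the sums run over the blocks of table $o$. For a constant $F_0$ we thus have
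$$F(\mathbf z)=F_0+M\,\mathrm{KL}(Q_{\mathbf z}\|\pi)+\frac{2D}b\sum_{o\in O}\sum_\beta\big(t_\beta-w(\beta)\big)_+ .\tag{6}$$

At the point of Lemma 4(i) the last term vanishes. Bounding KL by $\chi^2$ there gives
$$M\,\mathrm{KL}(Q_{\mathbf z}\|\pi)\le\sum_{s\in S}\frac{D^2(w(s)-1/2)^2}{C+D/2}\le\frac14 .$$
So $F(\mathbf z^*)\le F_0+1/4$. By (6), the optimum satisfies $w(\beta)\ge t_\beta-b/(8D)$ for all blocks of the three partitions.

Any table within $\ell_1$ distance 1 of $\mathbf z_c^*$ therefore meets the hypotheses of Lemma 4(ii) and (iii) with $\nu=(b+2)/D$. Read off $x$ and clip it to $[0,1]^d$. Its residual is at most $(1+2^kN)\Lambda\nu$, which is below $\xi$ for some $D=N^{O(1)}$. All numbers are polynomially bounded, and the reduction makes one call to MAP with $m=O(N\log N)$. □

The data in this construction are mild. Each observation differs from its expected count by at most $D|\beta|/2$, which is less than the square root of that count. Zero potentials can also be avoided, at the price of a dense input.

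**Corollary 5.** *Suppose $O$ does not lie along a path. If MAP with $L$ states per node and strictly positive potentials can be solved in time $L^{\gamma+o(1)}$ for some $\gamma\ge2$, then LP has exponent $\gamma$.*

*Proof.* Pad every node to $L$ states, with observation 0 on new cells. Replace the potential values 1 and 0 by $W$ and 1. The new model $\pi_W$ puts mass $\tau\le L^{|V|}/W$ outside the old support, and equals $\pi$ when conditioned on it. Its optimum $Q^*$ is $\pi_W$ tilted by a subgradient of the evidence, so $Q^*\le e^{2|O|/b}\pi_W$. Thus $Q^*$ has mass $O(\tau)$ outside the old support.

Let $Q'$ be $Q^*$ conditioned on the old support. Its tables differ from those of $Q^*$ by $O(M\tau)$. The chain rule and $\mathrm{KL}(Q'\|\pi)\le\ln L$ give
$$\mathrm{KL}(Q'\|\pi)\le\mathrm{KL}(Q^*\|\pi_W)+O(\tau\ln L).$$
The point of Lemma 4(i) costs only $-M\ln(1-\tau)$ more under $\pi_W$ than under $\pi$. For polynomially large $W$, it follows that $Q'$ has value at most $F_0+1/2$ in (6), and its tables are within 1 of the optimal ones. The preceding argument applies with the same $\nu$. □

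### 4.3. From Inference to Linear Programs

For the converse, we approximate entropy by a small linear system, in the spirit of Ben-Tal and Nemirovski (2001). We combine quadrature of the logarithm, as in Fawzi et al. (2019), with the sawtooth approximation of a parabola (Yarotsky, 2017; Beach et al., 2022). Put $\eta(u,w)=u\ln(w/u)$ for $0\le u\le w\le1$.

**Lemma 6.** *For each $k$ one can construct, in time $k^{O(1)}$, a system of $O(k^3)$ linear inequalities in $u$, $w$ and auxiliary variables in $[0,1]$, together with a linear form $\lambda$ in the auxiliary variables. Each inequality has $O(1)$ terms, and all coefficients are dyadic with $O(k)$ bits. For all $0\le u\le w\le1$, the maximum of $\lambda$ is $\eta(u,w)\pm O(2^{-k})$. Relaxing the inequalities by $\xi$ raises this maximum by at most $2^{O(k)}\xi$.*

*Proof.* We have
$$\eta(u,w)=\int_0^1I(s)\,ds,\qquad I(s)=\frac{u(w-u)}{u+s(w-u)},$$
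with $I=0$ if $u=0$. On $\operatorname{Re}s>0$ the function $I$ is analytic and $|I|\le1$.

Discard $[0,2^{-k}]$, and split the rest of the range into $k$ dyadic intervals. By Cauchy's estimates, the Taylor polynomial of degree $2k-1$ at the midpoint of each interval has error $O(9^{-k})$ on that interval. The $k$-point Gauss rule has positive weights and integrates this polynomial exactly. We obtain $k^2$ nodes $s_j\in[2^{-k},1]$ and positive weights $\omega_j$ of total at most 1, such that
$$\eta(u,w)=\sum_j\omega_jI(s_j)\pm O(2^{-k}).$$
Since $|I'(s)|\le1/s$, the nodes may be rounded to $O(k)$ bits.

Fix a node $s$. Put $W=u+s(w-u)$ and $q(x)=x(1-x)$, so that $I(s)=Wq(u/W)/s$. Set $r_0=u$ and impose
$$r_i\le2r_{i-1},\qquad r_i\le2(W-r_{i-1})\qquad(1\le i\le k).$$
These imply $r_i\le W$, and the case $W=0$ is trivial. If $x'=2\min(x,1-x)$, then $q(x)=(x'+q(x'))/4$. Moreover $x'+q(x')$ is increasing on $[0,1]$. Therefore
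$$Wq(r_{i-1}/W)\ge\big(r_i+Wq(r_i/W)\big)/4,$$
with equality when $r_i$ is as large as possible. It follows that the maximum of $\sum_{i\ge1}4^{-i}r_i$ is within $4^{-k}$ of $Wq(u/W)$. Let $\lambda$ be the sum of these forms over the nodes, with coefficients $\omega_j/s_j$ rounded to $O(k)$ bits.

Finally, suppose the inequalities are violated by at most $\xi$. Put $r'_0=u$ and $r'_i=\min\{r_i,\,2r'_{i-1},\,2(W-r'_{i-1})\}$. This point is feasible, and $0\le r_i-r'_i\le2(r_{i-1}-r'_{i-1})+\xi$. So no variable moves by more than $2^k\xi$. □

*Proof of the converse in Theorem 1(b).* Delete all states and cells of probability zero, root the tree, and let $\mu=\mathbf z/M$. Up to a constant, $F/M$ consists of linear terms, absolute values, and $O(m)$ terms $-\eta(u,w)$. In the latter, $u$ is an edge cell and $w$ is the marginal of its parent state, or $u$ is a root cell and $w=1$.

Replace each $\eta$ by the form of Lemma 6, and each absolute value by a variable with two lower bounds. Round the remaining coefficients to $O(k)$ bits. Add the local consistency equations, and require the resulting objective to be at most $\theta$. For $k=O(\log m)$, adding slacks and rescaling gives an instance of LP with $O(m\log^3m)$ nonzero entries.

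Bisect on $\theta$. Accept a value if one of $O(\log m)$ runs of the LP algorithm returns, within its time bound, a point that satisfies the constraints to tolerance $\xi$. With high probability every feasible value is accepted. So we obtain such a point with $\theta$ at most $O(m2^{-k})$ above the true optimal value.

It remains to restore exact consistency. Normalize the root table. Moving away from the root, rescale each row of an edge table to its corrected parent marginal, using any allowed cell if the row is zero. Take column sums to get the child's table. This changes $\mu$ by $O(m\xi)$ in $\ell_1$.

By Lemma 6, the corrected point minimizes $F/M$ to within $O(m2^{-k})+2^{O(k)}m^{O(1)}\xi$. Choose first $k=O(\log m)$ and then $\xi=m^{-O(1)}$ to make this at most $1/(8M^2)$. Inequality (2) completes the proof. □

## 5. Data Drawn from the Model

The observations in Section 4 were chosen by the reduction. One might hope that inference is easier when the model is correct and the data are random. We show that it still solves general linear systems. The idea is to hide the right side of the system inside the sampling fluctuations of the population.

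Let $G$ be the four-node star, with exactly its three leaves observed. *Genuine data* are generated by drawing $M$ individuals from $\pi$, adding Laplace noise of scale $b$ to the leaf counts, and rounding to integers.

**Theorem 7.** *Fix $b$ and $\gamma\ge1$. Suppose that, for all polynomially bounded potentials and population sizes on this star, an algorithm running in time $m^{\gamma+o(1)}$ solves MAP on genuine data with probability at least $2/3$. Then LIN has exponent $\gamma$. The same holds if the algorithm instead approximates the exact posterior mean of the tables, with $\ell_1$ error at most 1.*

*Proof.* Apply Lemma 4. This time, complete $\mathcal B_3$ by a single block of all uncovered elements, with its target chosen so that the targets of $\mathcal B_3$ sum to $L/2$. Property (i) still holds. Let $J\le3L$ be the total number of blocks in the three partitions.

**Model.** Leaf $i$ takes values in $\mathcal B_i\cup\{\bot\}$. The center has three kinds of states.

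- Each $s\in S$ has weight $C$ and shows, at each leaf, the block that contains it.
- Each block $\beta$ has a slack state $s_\beta$ of weight $C'$. It shows $\beta$ at the corresponding leaf and $\bot$ at the other two.
- A reservoir state $0$ has weight $C$ and shows $\bot$ at all leaves.

For a multiple $D\ge J$ of $2^k$, set
$$C'=(200JL)^2,\qquad C=(200LD)^2,\qquad M=(L+1)C+JC'.$$
The expected count $\mu_s$ of each state equals its weight. Let $B$ be the linear map from the center table to the three leaf tables.

**Query.** Sample a center table $\mathbf n$ from the model, and a rounded noise vector $\mathbf e$. This takes nearly linear time, because a binomial variable can be sampled in polylogarithmic time (Farach-Colton & Tsai, 2015). Let $\boldsymbol\sigma$ have entry $Dt_\beta$ at block $\beta$ and entry $-DL/2$ at each $\bot$. Run the algorithm on
$$\mathbf y=B\mathbf n+\mathbf e+\boldsymbol\sigma .$$

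**The query is close to genuine.** Take $w$ from Lemma 4(i), which the reduction need not know. Define an integer vector $\mathbf v$ by
$$v_s=\lfloor Dw(s)\rfloor\quad(s\in S),\qquad v_{s_\beta}=Dt_\beta-\sum_{s\in\beta}v_s\in[0,L],$$
and choose $v_0$ so that its entries sum to zero. Then $B\mathbf v=\boldsymbol\sigma$, so $\mathbf y=B(\mathbf n+\mathbf v)+\mathbf e$.

Moving one individual from state $0$ to state $s$ multiplies the multinomial probability by $p/p'$, where $p=n_0/\mu_0$ and $p'=(n_s+1)/\mu_s$. The total variation distance caused by this unit shift is
$$\mathbb E(1-p/p')_+\le\mathbb E|1-p|+\mathbb E|1-p'|\le3\mu_s^{-1/2}.$$
The last step uses $\operatorname{Var}n_s\le\mu_s$ and $\mu_0\ge\mu_s\ge1$. Summing over unit shifts, the laws of $\mathbf n$ and $\mathbf n+\mathbf v$ are within
$$3LD/\sqrt C+3JL/\sqrt{C'}=0.03 .$$
So the law of $\mathbf y$ is within $0.03$ of that of genuine data.

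**The target has small objective.** Let $\mathbf z$ be the table that the algorithm approximates. For genuine data, the $\chi^2$ bound shows that the true tables have expected objective $O(L)$. The same bound holds for $\mathbb E F(\mathbf z)$: by optimality if $\mathbf z=\mathbf z^*$, and by Jensen's inequality if $\mathbf z$ is the posterior mean. Since $F\ge0$, Markov's inequality gives $F(\mathbf z)=O(L)$ with probability $0.99$.

This event and the success of the algorithm depend only on $\mathbf y$ and the algorithm's random choices. On our query they hold together with probability at least $2/3-0.04$. Also, with probability at least $0.98$, we have $\sum_\beta n_{s_\beta}\le100JC'$ and $\|\mathbf e\|_1=O(L)$. Assume all these events, which together have probability above $0.6$.

**Decoding.** From $F(\mathbf z)=O(L)$ we get $\|B\mathbf z-\mathbf y\|_1=O(L)$. The entropy term is
$$M\,\mathrm{KL}(Q_{\mathbf z}\|\pi)=\sum_s\Big(z_s\ln\frac{z_s}{\mu_s}-z_s+\mu_s\Big).$$
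Each summand is nonnegative and at least $z_s-2\mu_s$. Hence $0\le z_{s_\beta}\le2C'+O(L)$. For every block,
$$z(\beta)-n(\beta)-Dt_\beta=(B\mathbf z-\mathbf y)_\beta+n_{s_\beta}+e_\beta-z_{s_\beta}=O(L^5),$$
and this bound does not depend on $D$.

Let $\tilde{\mathbf z}$ be the algorithm's output, and put $\tilde w(s)=(\tilde z_s-n_s)/D$ for $s\in S$. Then $\tilde w(\beta)=t_\beta\pm O(L^5/D)$. Summing over $\mathcal B_1$ gives $\tilde w(S)=L/2\pm O(L^6/D)$. Lemma 4(ii) yields $x$ with
$$\|Ax-h\|_\infty=O(\Lambda L^6/D),$$
which is at most $\xi$ for some $D=N^{O(1)}$. The model has $m=O(N\log N)$ and polynomially bounded numbers. The residual can be checked, so repetition raises the success probability to $2/3$. □

## 6. Conclusion

This paper classifies the high-accuracy complexity of the convex MAP relaxation under Laplace noise, for every fixed tree and observation pattern. Observations along a path can be handled by a logarithmic number of flow computations. Three observed branches make the problem equivalent to general sparse linear programming, so the tree structure cannot improve the running-time exponent. On the four-node star with a hidden center, even data drawn from the model require the power of a general linear solver.

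The hardness results use polynomially large populations and accuracy of one individual. They do not rule out fast message passing at constant relative error, and we make no claim about Poisson noise. Two questions remain open: whether the factor $T$ can be removed for long chains, and whether inference on genuine data is as hard as LP.
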